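# Random Maximization of a Neural Network: A Counting Proof of the Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Abbas-Turki (2023) estimate the maximum of a Leaky ReLU network on a polytope by the largest of its values at $n$ uniform random points. They show that the error, rescaled by $n^{1/\alpha}$, has a Weibull limit, and that the mean-square error is $O(n^{-2/\alpha})$. Here $\alpha$ is the order to which the tail of the output distribution vanishes at the maximum. We prove this theorem from first principles by two counting arguments. A single cut just below the maximum turns the tail into a mixture of binomial probabilities. The mean-square error is then bounded through the probability that two further samples both beat the first $n$. No density of the output is used and no integral has to be evaluated. The proof also identifies $\alpha$ as the codimension of the set of maximizers.

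**Keywords:** Global optimization; neural network; sample maximum; exchangeability.

**MSC codes:** 62G30, 60G70, 90C26, 68T07.

## 1 Introduction

A trained neural network $G$ is cheap to evaluate, so its maximum $y^*$ can be estimated by trying many random inputs and keeping the best output. Li and Abbas-Turki (2023), cited below as LA, give the convergence rates of this method for Leaky ReLU networks with uniform inputs. Their main result combines three statements. The distribution function $F$ of the output is polynomial near $y^*$ (their Theorem 2.2). The rescaled error has a Weibull limit (their Theorem 3.2). The mean-square error satisfies a non-asymptotic bound of order $n^{-2/\alpha}$ (their Theorem 3.5). The first statement is quoted from a preprint by Abbas-Turki et al. (2023), which we know only through that quotation, and the second from extreme value theory. The third is proved by conditioning, bounding the conditional density of the sample maximum, and changing variables to reach a Beta integral.

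The shortest earlier proofs of such moment bounds that we know integrate the tail of the error. Lemma 3 of Meunier et al. (2021) and Lemma 2.1 with Theorem 2.8 of Zhang (2025) write a moment as a tail integral, split it, and reduce it by substitution to a Beta or Gamma integral. The asymptotic order also follows from the moment convergence theorem of Pickands (1968). On the geometric side, polynomiality can be obtained from formulas for sections and slices of a general simplex (Curry and Schoenberg (1966); Ali (1973); Lasserre (2015)). These involve splines, divided differences or Laplace transforms. Kofnov et al. (2025) compute the output distribution of a ReLU network by triangulating a sublevel set for each level and integrating over the pieces.

Our proof avoids both calculations. We cut at one fixed level *before* triangulating. The network then takes only two values at the vertices of the resulting simplices, and the relative volume of a slice is a binomial probability. For the mean-square error, we raise the error to the power $2\alpha$. That moment is controlled by the probability that a given pair among $n+2$ samples is the best pair, which is at most $1/\binom{n+2}{2}$.

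The ingredients are classical, and our contribution is their use to shorten this proof. Counting future exceedances of a sample maximum goes back at least to Wilks (1942) and Gumbel and von Schelling (1950). In scenario optimization, Calafiore and Campi (2005) use the same symmetry with one extra sample, and Mohajerin Esfahani et al. (2015) convert exceedance probabilities into optimality gaps through level-set bounds. The link between simplices and uniform order statistics is standard. Our one-line derivation of the Weibull limit is the textbook one (cf. Embrechts et al. (1997)).

Section 2 states the theorem for networks. Section 3 states its probabilistic part for general bounded samples, and Section 4 illustrates the two arguments. All proofs are in Sections 5 and 6.

## 2 Random Maximization of a Piecewise Affine Network

### 2.1 Setting

Let $G$ be a continuous function on a compact set $D_0\subset\mathbb R^d$, with maximum $y^*$ and minimum $y_*$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of a random point $\zeta$ of $D_0$, and let $F$ be the distribution function of $Y_i:=G(\zeta_i)$. We write

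$$Y_{(n)}:=\max_{i\le n}Y_i,\qquad R_n:=Y_{(n)}-y^*,\qquad L:=y^*-y_*,\qquad T(t):=1-F(y^*-t). \tag{2.1}$$

**Assumption 2.1**

(i) *The domain $D_0$ is a finite union of $d$-dimensional convex polytopes with disjoint interiors, called cells, and $G$ is affine on each cell.*

(ii) *The input $\zeta$ has a density that is a positive constant on the interior of each cell.*

(iii) *The maximum is not attained on a plateau: $\mathbb P(Y_1=y^*)=0$.*

A feedforward network on a polytope satisfies (i) if its activation is Leaky ReLU, or any continuous function with finitely many affine pieces. Indeed, take the neurons in order, and cut the current cells along the hyperplanes where the affine input of the next neuron crosses a breakpoint. Condition (ii) covers uniform inputs and, after refining the cells, histogram inputs.

**Remark 2.1** Condition (iii) is implicit in LA, where $F$ is stated to be continuous. It is not automatic. For the Leaky ReLU $a$ with slopes $a_+\ne a_-$, the network

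$$G(z)=-\frac{a_+a(z)+a_-a(-z)}{a_+^2-a_-^2}=-\max\{z,0\}$$

violates it on $[-1,1]$. The excluded case is trivial. If $p:=\mathbb P(Y_1=y^*)>0$, then $\mathbb P(R_n\neq0)=(1-p)^n$. Hence $\mathbb E[R_n^2]\le L^2(1-p)^n$, and no Weibull limit is possible.

### 2.2 Convergence rates of the method

Let $\Psi_\alpha$ be the Weibull distribution function, equal to $\exp(-(-y)^\alpha)$ for $y\le0$ and to $1$ for $y>0$. The following is the main result of LA, with a formula for $\alpha$ added.

**Theorem 2.1** *Under Assumption 2.1, there are positive constants $\epsilon$, $c$ and $C$ such that the following statements hold.*

(i) *On $[y^*-\epsilon,y^*]$, the function $1-F$ is a polynomial of degree at most $d$. It has $y^*$ as a root of multiplicity*

$$\alpha=d-\dim\{z\in D_0: G(z)=y^*\}\in\{1,\dots,d\}.$$

(ii) *With $c_n=(cn)^{-1/\alpha}$, the sequence $R_n/c_n$ converges in distribution to $\Psi_\alpha$.*

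(iii) *We have $\mathbb E[R_n^2]=O(n^{-2/\alpha})$ and, for every $n\ge1$,*

$$\mathbb E[R_n^2]\le L^2F(y^*-\epsilon)^n+C\,n\,\mathrm{Beta}(1+2/\alpha,n). \tag{2.2}$$

The set of maximizers is a finite union of polytopes, and its dimension means the largest of their dimensions.

## 3 Limiting theorems for a general bounded sample

**Assumption 3.1** *The variables $Y_1,Y_2,\dots$ are independent with common distribution function $F$. Their essential supremum $y^*$ and essential infimum $y_*$ are finite.*

This assumption holds throughout the section, and we keep the notation (2.1). Atoms are allowed. By the definition of $y^*$, we have $T(t)>0$ for all $t>0$.

### 3.1 Asymptotic distribution

**Theorem 3.1** *Suppose that $T(t)\sim ct^\alpha$ as $t\downarrow0$, for some real numbers $c,\alpha>0$. With $c_n=(cn)^{-1/\alpha}$, the sequence $R_n/c_n$ converges in distribution to $\Psi_\alpha$.*

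**Remark 3.1** Assumption 3.3 (i) of LA writes the hypothesis as $T(t)=O(t^\alpha)$. We read it as an asymptotic equivalence, because even a two-sided bound is insufficient. If $\mathbb P(Y_1=-2^{-j})=2^{-j-1}$ for $j\ge0$, then $t/2\le T(t)\le t$ on $(0,1]$. However, every rescaling of $R_n$ takes at most one value in $(-2,-1)$, which rules out a Weibull limit. The issue does not arise for polynomial tails.

### 3.2 Mean-square error

Only a lower bound on the tail is needed here.

**Theorem 3.2** *Let $\alpha\ge1$ and $K,\epsilon>0$, and suppose that $t^\alpha\le KT(t)$ for $0\le t\le\epsilon$. Then, for every $n\ge1$,*

$$\mathbb E[R_n^2]\le L^2\,\mathbb P(Y_1<y^*-\epsilon)^n+\left(\frac{2K^2}{(n+1)(n+2)}\right)^{1/\alpha}. \tag{3.1}$$

The next statement is Theorem 3.5 of LA, together with the polynomial case of their Theorem 3.2.

**Corollary 3.1** *Suppose that $1-F$ is a polynomial on $[y^*-\epsilon,y^*]$, with $y^*$ as a root of multiplicity $\alpha\ge1$. Then conclusions* (ii) *and* (iii) *of Theorem 2.1 hold with this $\epsilon$. The constants $c$ and $C$ depend only on $\epsilon$ and the polynomial.*

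Theorem 3.2 also contains the dimension-free rate in Theorem 3.4 (ii) of LA. If $Y_1$ has a density near $y^*$ that is left-continuous and positive at $y^*$, then the hypothesis holds with $\alpha=1$, so $\mathbb E[R_n^2]=O(n^{-2})$.

LA give two further finite-sample estimates in terms of the quantile function $Q(u):=\inf\{y\in[y_*,y^*]:F(y)\ge u\}$. They play no part in Theorem 2.1. We include them for completeness, with a condensed form of LA's own argument, which follows Duttweiler (1973).

**Proposition 3.1** *Let $n\ge1$, $0<\eta\le1$ and $y_\eta:=Q(1-\eta)$.*

(i) *We have $\mathbb E[R_n^2]\le L^2e^{-n\eta}+(y^*-y_\eta)^2$.*

(ii) *Suppose that $I:=(y_\eta,y^*]$ is nonempty and that $F|_I$ is twice differentiable, with $f:=F'>0$ and $M:=\sup_I|f'|/f^3<\infty$. Then*

$$\mathbb E[R_n^2]\le L^2e^{-n\eta}+\frac{4}{f(y^*)^2(n+1)(n+2)}+\frac{M^2\eta^4}{10}.$$

With $\eta=n^{-\delta}$, these bounds are term by term no larger than those in Theorems 3.3 (i) and 3.4 (i) of LA.

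## 4 Illustrations

**Example 4.1** Take $G(z)=z_1$ with uniform inputs on the unit square, and $0<\epsilon<1$. A diagonal splits the strip $\{G\ge1-\epsilon\}$ into two triangles of area $\epsilon/2$. On one triangle, $(1-G)/\epsilon$ is distributed as the smaller of two independent Uniform$[0,1]$ variables, and on the other as the larger. Thus

$$T(\epsilon s)=\tfrac\epsilon2(2s-s^2)+\tfrac\epsilon2s^2=\epsilon s,\qquad 0\le s\le1.$$

Here $\alpha=1$, the codimension of the maximizing edge. Section 5 does the same for every network.

**Example 4.2** The test family of LA is $T(t)=(t/L)^\alpha$ on $[0,L]$, with $L=2$. Taking $\epsilon=L$ and $K=L^\alpha$ in (3.1) gives $\mathbb E[R_n^2]\le L^2\binom{n+2}{2}^{-1/\alpha}$. This is an equality for $\alpha=1$. For larger $\alpha$, avoiding the integral costs a constant factor, as Table 1 shows.

| $\alpha$ | $n$ | exact value | bound (3.1) | best bound tabulated in LA |
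|---|---|---|---|---|
| 1 | $10^4$ | 8.00e-08 | 8.00e-08 | 1.60e-07 |
| 2 | $10^4$ | 4.00e-04 | 5.66e-04 | 7.83e-03 |
| 3 | $10^6$ | 3.61e-04 | 5.04e-04 | 3.48e-03 |
| 4 | $10^9$ | 1.12e-04 | 1.50e-04 | 7.44e-04 |
| 7 | $10^{15}$ | 1.86e-04 | 2.29e-04 | 6.77e-04 |

Table 1: Values of and bounds on $\mathbb E[R_n^2]$. The third and fifth columns come from Table 2 of LA.

## 5 Appendix: Proofs in section 2

**Proof of Theorem 2.1.** Statements (ii) and (iii) follow from (i) and Corollary 3.1, which is proved independently in Section 6. We prove (i).

*Cutting.* Choose $\epsilon>0$ so small that, at every vertex of every cell, the function $h:=(y^*-G)/\epsilon$ is either $0$ or greater than $1$. For a cell $P$, consider the cap $P\cap\{h\le1\}$. If the cap is nonempty, then $h$ vanishes at some vertex of $P$, so the cap is $d$-dimensional. A vertex of the cap with $h<1$ is a vertex of $P$, since the two polytopes coincide near it. Hence $h$ equals $0$ or $1$ at every vertex of the cap.

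Dissect each nonempty cap into $d$-simplices without adding vertices. (By induction on the dimension, dissect the facets that miss a fixed vertex, and join the pieces to that vertex.) For each simplex $S$, let $k(S)$ be the number of its vertices with $h=1$. Assumption 2.1 (iii) excludes $k(S)=0$. The value $k(S)=d+1$ would force $h\equiv1$ on a cell, contrary to the choice of $\epsilon$. Thus $1\le k(S)\le d$.

*Counting.* Fix $S$ and put $k=k(S)$. The vertices of the simplex

$$\Delta:=\{u\in\mathbb R^d:0\le u_1\le\dots\le u_d\le1\}$$

are the $d+1$ nondecreasing vectors of zeros and ones, and exactly $k$ of them have $u_k=1$. Matching vertices therefore gives an affine bijection from $S$ to $\Delta$ that carries $h$ to the coordinate $u_k$.

Given $\zeta\in S$, the image of $\zeta$ is uniform on $\Delta$. It is thus distributed as the sorted list of $d$ independent Uniform$[0,1]$ variables, and $u_k<s$ means that at least $k$ of them fall below $s$. Summing over the simplices, we get

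$$T(\epsilon s)=\mathbb P(h(\zeta)<s)=\sum_S\mathbb P(\zeta\in S)\sum_{j=k(S)}^d\binom dj s^j(1-s)^{d-j},\qquad 0\le s\le1. \tag{5.1}$$

This is a polynomial of degree at most $d$. The lowest term contributed by $S$ is a positive multiple of $s^{k(S)}$, so the root $s=0$ has multiplicity $\alpha=\min_Sk(S)$.

Finally, the maximizers of $G$ in $S$ form the face spanned by the vertices with $h=0$, which has dimension $d-k(S)$. This gives the formula for $\alpha$. □

## 6 Appendix: Proofs in section 3

### 6.1 Proof in subsection 3.1

**Proof of Theorem 3.1.** We have $R_n\le0$. For $x>0$, we have $nT(c_nx)\to x^\alpha$, and hence

$$\mathbb P(R_n/c_n\le-x)=(1-T(c_nx))^n\to e^{-x^\alpha}.\qquad\square$$

### 6.2 Proofs in subsection 3.2

**Proof of Theorem 3.2.** Given $Y_1,\dots,Y_n$, each further sample strictly exceeds $Y_{(n)}$ with probability $1-F(Y_{(n)})=T(|R_n|)$, independently of the others. Among $n+2$ samples, at most one pair can have both members strictly above the other $n$, and all pairs are equally likely to do so. Hence

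$$\mathbb E\big[T(|R_n|)^2\big]=\mathbb P\big(Y_{n+1}>Y_{(n)},\ Y_{n+2}>Y_{(n)}\big)\le\binom{n+2}{2}^{-1}. \tag{6.1}$$

By hypothesis, $X:=|R_n|\mathbf 1_{\{|R_n|\le\epsilon\}}$ satisfies $X^\alpha\le KT(|R_n|)$. Jensen's inequality gives

$$\big(\mathbb E[X^2]\big)^\alpha\le\mathbb E[X^{2\alpha}]\le K^2\binom{n+2}{2}^{-1}.$$

The remaining event $\{|R_n|>\epsilon\}$ has probability $\mathbb P(Y_1<y^*-\epsilon)^n$, and $R_n^2\le L^2$ on it. □

**Proof of Corollary 3.1.** Write $T(t)=t^\alpha q(t)$ on $[0,\epsilon]$, where $q$ is a polynomial with $q(0)\ne0$. Since $T(t)>0$ for $t>0$, the polynomial $q$ is positive on $[0,\epsilon]$. Theorem 3.1 applies with $c=q(0)$, and Theorem 3.2 applies with $K=1/\min_{[0,\epsilon]}q$. The latter gives

$$\mathbb E[R_n^2]\le L^2F(y^*-\epsilon)^n+(2K^2)^{1/\alpha}n^{-2/\alpha},$$

which is $O(n^{-2/\alpha})$ because $F(y^*-\epsilon)<1$.

To restate this bound in the notation of LA, put $b=2/\alpha$. The product formula for the Beta function gives

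$$n\,\mathrm{Beta}(1+b,n)=\prod_{j=1}^n\Big(1+\frac bj\Big)^{-1}\ge e^{-b(1+\ln n)}=(en)^{-b}.$$

So (2.2) holds with $C=(2e^2K^2)^{1/\alpha}$. □

This completes the proof of Theorem 2.1. It remains to prove the supplementary estimates.

**Proof of Proposition 3.1.** Realize $Y_{(n)}$ as $Q(1-W)$, where $W$ is the minimum of $n$ independent Uniform$[0,1]$ variables. The event $\{W>\eta\}$ has probability $(1-\eta)^n$, so it contributes at most $L^2e^{-n\eta}$ to $\mathbb E[R_n^2]$. On its complement, $Y_{(n)}\in[y_\eta,y^*]$. This proves (i).

For (ii), the first two derivatives of the inverse of $F|_I$ at the point $F(y)$ are $1/f(y)$ and $-f'(y)/f(y)^3$. Taylor's theorem at $1$ gives

$$y^*-y\le\frac{1-F(y)}{f(y^*)}+\frac M2(1-F(y))^2$$

for $y\in I$, and also for $y=y_\eta$ by right-continuity. Since $1-F(Y_{(n)})\le W$, it follows that

$$R_n^2\le\frac{2W^2}{f(y^*)^2}+\frac{M^2W^4}{2}\qquad\text{on }\{W\le\eta\}.$$

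Inequality (6.1) for uniform samples gives $\mathbb E[W^2]\le2/((n+1)(n+2))$. The density $n(1-w)^{n-1}$ of $W$ is nonincreasing, so $\mathbb E[W^4\mid W\le\eta]$ is at most $\eta^4/5$, its value for a uniform variable on $[0,\eta]$. Taking expectations proves (ii). □

## References

Abbas-Turki, L. A., B. Alexandrine, and Q. Li (2023). Polynomial distribution of feedforward neural network output. *Preprint*, as cited in Li and Abbas-Turki (2023).

Ali, M. M. (1973). Content of the frustum of a simplex. *Pacific Journal of Mathematics 48*(2), 313–322.

Calafiore, G. and M. C. Campi (2005). Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming 102*(1), 25–46.

Curry, H. B. and I. J. Schoenberg (1966). On Pólya frequency functions IV: The fundamental spline functions and their limits. *Journal d'Analyse Mathématique 17*, 71–107.

Duttweiler, D. L. (1973). The mean-square error of Bahadur's order-statistic approximation. *The Annals of Statistics 1*(3), 446–453.

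Embrechts, P., C. Klüppelberg, and T. Mikosch (1997). *Modelling Extremal Events for Insurance and Finance*. Springer-Verlag.

Gumbel, E. J. and H. von Schelling (1950). The distribution of the number of exceedances. *The Annals of Mathematical Statistics 21*(2), 247–262.

Kofnov, A., D. Kapla, E. Bartocci, and E. Bura (2025). Exact upper and lower bounds for the output distribution of neural networks with random inputs. *arXiv:2502.11672*.

Lasserre, J. B. (2015). Volume of slices and sections of the simplex in closed form. *Optimization Letters 9*(7), 1263–1269. arXiv:1412.4617.

Li, Q. and L. A. Abbas-Turki (2023). Global random maximization of feedforward neural network. *Preprint*, October 25, 2023.

Meunier, L., I. Legheraba, Y. Chevaleyre, and O. Teytaud (2021). Asymptotic convergence rates for averaging strategies. In *Foundations of Genetic Algorithms XVI*. ACM. arXiv:2108.04707.

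Mohajerin Esfahani, P., T. Sutter, and J. Lygeros (2015). Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control 60*(1), 46–58. arXiv:1307.0345.

Pickands III, J. (1968). Moment convergence of sample extremes. *The Annals of Mathematical Statistics 39*(3), 881–889.

Wilks, S. S. (1942). Statistical prediction with special reference to the problem of tolerance limits. *The Annals of Mathematical Statistics 13*(4), 400–409.

Zhang, X. (2025). Sampling-based zero-order optimization algorithms. *arXiv:2509.18201*.
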